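# Logarithmic guarantees for tractable relaxations of composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the composite relaxations of He and Tawarmalani with the convex hull of an outer-function over a product of convex sets, one for each of $d$ inner-functions. This benchmark is the convex hull of the composite function itself when the outer-function is multilinear and the inner-functions have disjoint variables and are convexified exactly. Let $g$ be the gap of the benchmark at a point and $\Lambda$ the sum of the coordinatewise Lipschitz constants of the outer-function. We use the tightest convex estimators at $n$ equally spaced bounds. For every Lipschitz outer-function, the composite relaxation then has gap $\mathcal O(\log n)(g+\Lambda/n)$. For supermodular outer-functions, its hypograph is known to be tractable, whereas exact separation of its epigraph is NP-Hard. We introduce valid inequalities for the epigraph and a randomized algorithm that uses $\mathcal O(d^2n^2)$ function evaluations and loses a factor $\mathcal O(\log d)$, whatever the value of $n$. Both sides can therefore be separated to within $\mathcal O(\log d\log n)(g+\Lambda/n)$. On a family of instances with $n\ge d^2$, improving this order with inequalities valid for the composite relaxation requires $2^{\Omega(d^{1/4})}$ evaluations.

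*Key words:* Factorable programming; Composite relaxations; Convex hull gap; Supermodularity; Approximate separation

---

## 1. Introduction

Global optimization solvers relax a function $\phi(f_1(x),\dots,f_d(x))$ by treating the outer-function $\phi$ and the inner-functions $f_i$ separately. In McCormick's scheme [13], the relaxation of $\phi$ receives only an interval for each $f_i$. He and Tawarmalani [9] proposed to supply it with underestimators of the truncations $\min\{f_i,a\}$ as well, for several bounds $a$. In [10], they showed that the hypograph of the resulting *composite relaxation* can be separated by sorting when $\phi$ is supermodular and concave-extendable. They also identified its limit, as the bounds fill an interval, with an optimal transport problem.

Two questions remain. The first concerns strength. Composite relaxations improve on factorable ones, but [9, 10] do not bound their distance from the convex hull. The second concerns the other side of the graph. Sorting does not give the convex envelope of a supermodular function, unless the function also becomes submodular after switching. Computing that envelope is NP-Hard already over the hypercube [2, 6].

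We answer both questions. Following [5, 12], we measure a relaxation at each point by its *gap*, the difference between its upper and lower bounds. Our benchmark is the convex hull of $\phi$ over a product of convex relaxations of the inner-functions, and $g$ denotes its gap. For multilinear $\phi$ and exactly convexified inner-functions of disjoint variables, this is the hull of the composite function. We assume that $\phi$ is Lipschitz, with coordinatewise constants summing to $\Lambda$, and that the tightest convex estimators are used at $n$ equally spaced bounds.

First, we show that the composite relaxation has gap $\mathcal O(\log n)(g+\Lambda/n)$, with an absolute constant and no further assumption on $\phi$ (Theorem 1). The limiting relaxation has gap $\mathcal O(g\log(2\Lambda/g))$. The logarithm is needed even for $\sqrt{x_1}\sqrt{x_2}$.

Second, for supermodular $\phi$, we introduce *zigzag inequalities* for the epigraph. A randomized algorithm finds one whose expected gap at a given point is within a factor $\mathcal O(\log d)$ of that of the composite relaxation (Theorem 2). The inequality is valid for every outcome of the random choices, and the factor does not depend on $n$. Together, the two results yield polynomial-time separation of both sides to within $\mathcal O(\log d\log n)(g+\Lambda/n)$ (Theorem 3).

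Third, we show that the two logarithms do multiply. On instances with $n\ge d^2$, no algorithm that derives inequalities for the composite relaxation from polynomially many evaluations of $\phi$ achieves a better order (Theorem 4).

Gap ratios for multilinear functions over a box are studied in [5, 12]. Exact envelopes on the tractable side appear in [3, 11, 17] and, for minima of two submodular functions, in [18]. Separable estimators are propagated through expression trees in [19]. On the intractable side, constant factors are known for nonnegative monotone submodular functions [1, 6] and for maximizing structured submodular polynomials [7]. Those factors are relative to the function value, which can be arbitrarily larger than the gap. Without monotonicity, the independent rounding behind [1, 6] has unbounded loss [15, Example 4.1]. The classical inequalities of Nemhauser and Wolsey [14] can lose a factor of order $\sqrt d$ in the gap (Example 2).

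We borrow three ideas. Theorem 1 uses the familiar passage from a weak-type to a strong-type estimate. Building linear bounds from marginal values at random points goes back to [6]. The lower bound hides a random partition, in the manner of [8, 16].

**Notation:** We write $\vee$ and $\wedge$ for the componentwise maximum and minimum, and $a_+=\max\{a,0\}$. A function $\phi$ is supermodular if $\phi(t\vee t')+\phi(t\wedge t')\ge\phi(t)+\phi(t')$, and submodular if $-\phi$ is supermodular. It is *separable* if it is a sum of univariate functions. Throughout, $d,n\ge2$.

## 2. Problem setup

### 2.1. The convex hull and its gap

For each $i$, let $W_i$ be a compact convex set of points $w_i=(x_i,f_i)$, with $f_i\in[0,1]$, that contains the graph of the $i^{\text{th}}$ inner-function. Let $W=\prod_iW_i$. We assume that $\phi:[0,1]^d\to\mathbb R$ satisfies
$$|\phi(t)-\phi(t')|\le\sum_i\Lambda_i|t_i-t'_i|,\qquad \Lambda_i>0,\qquad \Lambda:=\sum_i\Lambda_i. \tag{1}$$
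Let $\phi^+$ and $\phi^-$ be the concave and convex envelopes of $w\mapsto\phi(f)$ over $W$, and define
$$g(w):=\phi^+(w)-\phi^-(w),\qquad \bar g(w):=g(w)+\Lambda/n .$$
No convex relaxation that knows the inner-functions only through $W$ has a gap smaller than $g$.

A *representation* of $w_i$ is a finitely supported random point of $W_i$ with mean $w_i$. Suppose that $\phi$ is multilinear, the blocks $x_i$ are disjoint, and each $W_i$ is the convex hull of the corresponding graph. Independent representations supported on these graphs show that $(w,\phi(f))$ lies in the convex hull of the points $\big(x,f(x),\phi(f(x))\big)$. In this case, $\phi^+$ and $\phi^-$ describe that hull exactly. If the inner-functions share variables, our inequalities remain valid, but $g$ refers to the hull in which each inner-function has its own copy of $x$.

### 2.2. The composite relaxation

As in [10, Remark 3], let $u_i(\cdot,a)$ be the convex envelope of $\min\{f_i,a\}$ over $W_i$. Equivalently,
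$$u_i(w_i,a)=\min\big\{\mathbb E\min\{A,a\}\ \big|\ A\text{ is the last coordinate of a representation of }w_i\big\}. \tag{2}$$
Let $\mathcal G=\{0,\dots,n\}^d$ and
$$\Delta=\{z\mid 1=z_{i0}\ge z_{i1}\ge\dots\ge z_{in}\ge z_{i,n+1}=0\text{ for all }i\}.$$
A *coupling* of $z\in\Delta$ is a random point $T\in\mathcal G$ with $\Pr\{T_i\ge j\}=z_{ij}$. Let $\hat\phi(z)$ and $\check\phi(z)$ be the maximum and minimum of $\mathbb E\phi(T/n)$ over couplings. The former is concave and the latter is convex.

A separable function $\ell$ on $\mathcal G$ defines the affine function $\ell[z]:=\mathbb E\ell(T)$ on $\Delta$. If $\ell(t)\le\phi(t/n)$ on $\mathcal G$, then $\ell[\cdot]\le\check\phi$ on $\Delta$. The analogous statement holds for overestimators.

Let $Z(w)$ be the set of $z\in\Delta$ that satisfy
$$\mathbb E[T_i/n]=f_i,\qquad \mathbb E\min\{T_i/n,\,j/n\}\ge u_i(w_i,j/n)\qquad\text{for all }i,j. \tag{3}$$
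The second expectation equals $(z_{i1}+\dots+z_{ij})/n$, which is a coordinate of the polytope $Q$ in [10]. Set $\eta=0$ if $\phi$ is multilinear and $\eta=\Lambda/(2n)$ otherwise. We study the convex set
$$\mathcal R:=\big\{(w,z,\varphi)\ \big|\ w\in W,\ z\in Z(w),\ \check\phi(z)-\eta\le\varphi\le\hat\phi(z)+\eta\big\}.$$
For multilinear $\phi$, this is the relaxation of [9, 10] written in the $z$ variables. The allowance $\eta$ lets us dispense with extendability assumptions.

By the *rounding* of a random variable $A\in[0,1]$ we mean a move to one of the two neighboring multiples of $1/n$ that preserves the conditional mean. Rounding moves $A$ by at most $1/(2n)$ on average and preserves each $\mathbb E\min\{A,j/n\}$. Rounding the numbers $f_i$ independently produces a $z$ with $(w,z,\phi(f))\in\mathcal R$. Thus $\mathcal R$ is a relaxation.

## 3. On the strength of estimators

Each estimator in (2) is attained by its own representation, and (3) allows a distribution that is as dispersed as all of them at once. We show that this costs only a logarithm. Supermodularity is not needed in this section.

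**Theorem 1.** *Let $\phi$ satisfy (1), and let $w\in W$, $z\in Z(w)$, and $\bar g=\bar g(w)$. Every coupling $T$ of $z$ satisfies*
$$\big|\mathbb E\phi(T/n)-\phi(f)\big|\le\bar g\Big(1+4\ln\Big(1+\frac{\Lambda}{2\bar g}\Big)\Big)\le(1+4\ln n)\,\bar g .$$
*In particular, the values of $\varphi$ that $\mathcal R$ allows at $w$ lie in an interval of length $(3+8\ln n)\bar g$.*

*Proof.* The second inequality follows from $\bar g\ge\Lambda/n$, and the last statement from $2\eta\le\bar g$. Since $\phi$ may be replaced by $-\phi$, it suffices to bound $\mathbb E\phi(T/n)$ from above.

We first construct a separable convex overestimator of $\phi$. By separation, there are affine functions $\lambda_i$ with $\sum_i\lambda_i(w_i')\ge\phi(f')$ for all $w'\in W$ and $\sum_i\lambda_i(w_i)\le\phi^+(w)+\Lambda/(2n)$. Define
$$\chi_i^0(a):=\min\big\{\lambda_i(w_i')+\Lambda_i|f_i'-a|\ \big|\ w_i'\in W_i\big\}.$$
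This function is convex and $\Lambda_i$-Lipschitz, and (1) gives $\sum_i\chi_i^0(t_i)\ge\phi(t)$ on $[0,1]^d$. Let $\chi_i$ be its piecewise linear interpolant at the points $j/n$. Since $\chi_i^0\le\chi_i\le\chi_i^0+\Lambda_i/(2n)$, we have
$$\sum_i\chi_i(t_i)\ge\phi(t)\ \text{ on }[0,1]^d,\qquad \chi_i(f_i')\le\lambda_i(w_i')+\frac{\Lambda_i}{2n}\ \text{ on }W_i. \tag{4}$$
Let $\gamma_i:=\lambda_i(w_i)+\Lambda_i/(2n)-\chi_i(f_i)\ge0$. Then $\sum_i\gamma_i+\sum_i\chi_i(f_i)\le\phi(f)+\bar g$. Together with (4), this gives
$$\sum_i\gamma_i\le\bar g,\qquad \sum_i\chi_i(f_i)\le\phi(f)+\bar g. \tag{5}$$

Now fix $i$. Up to an affine function, $\chi_i(a)=-\sum_{j=1}^{n-1}c_j\min\{a,j/n\}$, where $c_j\ge0$ and $\sum_jc_j\le2\Lambda_i$. For a random variable $A\in[0,1]$ with mean $f_i$, let $v_A(a):=\min\{f_i,a\}-\mathbb E\min\{A,a\}$. Then
$$\mathbb E\chi_i(A)-\chi_i(f_i)=\sum_jc_j\,v_A(j/n). \tag{6}$$
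We have $v_A(a)=\mathbb E(A-a)_+$ for $a\ge f_i$ and $v_A(a)=\mathbb E(a-A)_+$ for $a\le f_i$. Hence $v_A$ is nonnegative, does not increase as $a$ moves away from $f_i$, and is at most $\frac12\mathbb E|A-f_i|\le\frac14$.

Let $v_j:=\min\{f_i,j/n\}-u_i(w_i,j/n)$. Divide the indices into two sides according to whether $j/n\ge f_i$. Let $m_j$ be the sum of $c_k$ over the indices $k$ on the side of $j$ with $|k/n-f_i|\le|j/n-f_i|$.

Apply (6) to a representation that attains (2) at $a=j/n$. The left-hand side is at most $\gamma_i$ by (4). The right-hand side is at least $m_jv_j$ by the monotonicity of $v_A$. Therefore $v_j\le1/4$ and $m_jv_j\le\gamma_i$. On each side, the $m_j$ are the partial sums of the $c_j$, so
$$\sum_jc_jv_j\le2\int_0^{2\Lambda_i}\min\Big\{\frac14,\frac{\gamma_i}{m}\Big\}dm\le2\int_0^{2\Lambda_i}\frac{2\gamma_i\,dm}{m+4\gamma_i}=4\gamma_i\ln\Big(1+\frac{\Lambda_i}{2\gamma_i}\Big),$$
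where the last expression is read as zero if $\gamma_i=0$.

By (3), $v_{T_i/n}(j/n)\le v_j$. It follows from (4) and (6) that
$$\mathbb E\phi(T/n)\le\sum_i\chi_i(f_i)+4\sum_i\gamma_i\ln\Big(1+\frac{\Lambda_i}{2\gamma_i}\Big).$$
The function $(\gamma,\Lambda)\mapsto\gamma\ln(1+\Lambda/(2\gamma))$ is concave and positively homogeneous, hence superadditive. It is also nondecreasing in $\gamma$. The result now follows from (5). $\square$

The limiting relaxation of [10, Section 4] optimizes $\mathbb E\phi(A)$ over random vectors whose marginals satisfy $\mathbb E\min\{A_i,a\}=u_i(w_i,a)$ for all $a$. The next result covers it.

**Corollary 1.** *Let $\phi$ satisfy (1), and let $A\in[0,1]^d$ be a random vector with mean $f$ and $\mathbb E\min\{A_i,a\}\ge u_i(w_i,a)$ for all $i$ and $a$. Then, with $g=g(w)$,*
$$|\mathbb E\phi(A)-\phi(f)|\le g\big(1+4\ln(1+\Lambda/(2g))\big).$$

*Proof.* The rounding of $A$ satisfies (3). Apply Theorem 1 and let $n\to\infty$. $\square$

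To see that the logarithm is needed, consider $W_\circ:=\{(x,f)\mid f^2\le x\le f\}$. This is the convex hull of the graph of $\sqrt x$ over $[0,1]$. Let $u_\circ$ denote its estimators.

**Lemma 1.** *Let $A\in[0,1]$ satisfy $\Pr\{A\ge a\}\le\sigma/a^2$ for all $a>0$, and $\mathbb EA\ge8\sigma$. Then $w=(8\sigma,\mathbb EA)\in W_\circ$ and $\mathbb E\min\{A,a\}\ge u_\circ(w,a)$ for all $a$.*

*Proof.* The integral of $A$ over an event of probability $p$ is at most $\int_0^\infty\min\{p,\sigma/s^2\}ds=2\sqrt{\sigma p}$. Let $A'$ be the conditional expectation of $A$ given whether $A>a$. Then $\mathbb EA'^2\le8\sigma\le\mathbb EA'$ and $\mathbb E\min\{A',a\}=\mathbb E\min\{A,a\}$. For a suitable $\theta\in[0,1]$, the random point $(\theta A'^2+(1-\theta)A',A')$ is a representation of $w$. $\square$

**Example 1.** For $N\ge4$, let $B_N$ equal $2^{-l}$ with probability $\frac12 4^{l-N}$ for $l=0,\dots,N$, and equal zero otherwise. Then
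$$\Pr\{B_N\ge a\}\le4^{-N}/a^2,\qquad \mathbb EB_N\ge8\cdot4^{-N},\qquad \mathbb EB_N^2=\tfrac12(N+1)4^{-N}. \tag{7}$$
Take $\phi=f_1f_2$, $W_1=W_2=W_\circ$, $n=4^N$, $\sigma=1/n$, and $w_i=(8\sigma,\mathbb EB_N)$. Since $0\le f_1f_2\le(x_1+x_2)/2$ on $W$, we have $\phi^+(w)\le8\sigma$ and $\bar g(w)\le10\sigma$. However, Lemma 1 shows that $\mathcal R$ allows $\varphi=\mathbb EB_N^2=(N+1)\sigma/2$. Since the lemma holds for all $a$, further estimators do not remove this value. Thus Theorem 1 and Corollary 1 have the right order.

The factorable relaxation satisfies no bound like Corollary 1. At $w_1=w_2=(1/4,1/2)$, its gap is $1/2$ while $g=0$. $\square$

## 4. Tractable inequalities for the epigraph

In this section, $\phi$ is supermodular and $z\in\Delta$ is the point to be separated.

### 4.1. Zigzag inequalities

A *step* is a pair $e=(i,j)$ with $1\le j\le n$. For $y\in\mathcal G$, we write $e\in y$ if $y_i\ge j$. Sort the steps so that $z_e$ is nonincreasing and $(i,j)$ precedes $(i,j+1)$. Taking the steps in this order traces a monotone staircase from $(0,\dots,0)$ to $(n,\dots,n)$. Let $p^e$ be the point reached after step $e$.

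Let $\ell$ be the separable function that agrees with $\phi(\cdot/n)$ on the staircase. It defines the staircase inequality of [10]. Its slack
$$h(t):=\ell(t)-\phi(t/n)$$
is submodular and vanishes on the staircase. To underestimate $\phi$, we seek a separable overestimator of $h$.

For $e=(i,j)$, let $\partial_eh(y):=h(j,y_{-i})-h(j-1,y_{-i})$. This difference does not depend on $y_i$, is nonincreasing in $y$, and vanishes at $p^e$. Define
$$\alpha_e(y):=\partial_eh(y\wedge p^e)\ge0,\qquad \beta_e(y):=-\partial_eh(y\vee p^e)\ge0 .$$

**Lemma 2.** *For grid points $v\le y\le v'$,*
$$-\sum_{e\in v',\,e\notin v}\beta_e(y)\le h(v')-h(v)\le\sum_{e\in v',\,e\notin v}\alpha_e(y). \tag{8}$$
*Moreover,*
$$h(y)=\sum_{e\in y}\alpha_e(y)=\sum_{e\notin y}\beta_e(y). \tag{9}$$

*Proof.* The points $v\vee(v'\wedge p^e)$ lead from $v$ to $v'$ one step at a time. Hence
$$h(v')-h(v)=\sum_{e\in v',\,e\notin v}\partial_eh\big(v\vee(v'\wedge p^e)\big).$$
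Since $y\wedge p^e\le v\vee(v'\wedge p^e)\le y\vee p^e$, we obtain (8). Taking $(v,v')=(0,y)$ and $(v,v')=(y,(n,\dots,n))$ gives (9). $\square$

In particular, $0\le h\le\sum_e\partial_eh(0)$. For $a\in(0,1)$, let $q_i(a):=\max\{j\mid z_{ij}\ge a\}$, and let $q(U):=(q_i(U_i))_{i}$. If $U$ has uniform marginals, then $q(U)$ is a coupling of $z$. If all coordinates of $U$ are equal, then $q(U)$ lies on the staircase. This recovers the identity $\ell[z]=\hat\phi(z)$ of [10] and shows that
$$\Gamma(z):=\hat\phi(z)-\check\phi(z)=\max\{\mathbb Eh(T)\mid T\text{ is a coupling of }z\}. \tag{10}$$

Inequality (8) only relates comparable points. To reach an arbitrary point, we use a *zigzag*, by which we mean a sequence $y^0,y^1,\dots$ in $\mathcal G$ whose consecutive terms are comparable. Move $k$ *sweeps* level $j$ of coordinate $i$ if $j$ lies between $y_i^k$ and $y_i^{k+1}$, endpoints included. A step $(i,l)$ is *spanned* by some levels of coordinate $i$ if one of them is less than $l$ and another is at least $l$. Define
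$$c_e^k:=\alpha_e(y^k\wedge y^{k+1})+\beta_e(y^k\vee y^{k+1}),\qquad \omega_i^k(j):=\sum_{e=(i,l)\text{ spanned by }j,\,y_i^k,\,y_i^{k+1}}c_e^k .$$

**Proposition 1.** *Let $t\in\mathcal G$ and $k_0\ge0$. Assume that, for each $i$, one of the moves $k_0,\dots,k_i$ sweeps $t_i$. Then*
$$h(t)\le h(y^{k_0})+\sum_{i=1}^d\sum_{k=k_0}^{k_i}\omega_i^k(t_i). \tag{11}$$

*Proof.* Let $X^k$ be the set of coordinates $i$ for which none of the moves $k_0,\dots,k-1$ sweeps $t_i$. Let $v^k$ equal $t$ on $X^k$ and $y^k$ elsewhere, and put $D_k:=h(v^k)-h(y^k)$. Then $D_{k_0}=h(t)-h(y^{k_0})$, and $D_k=0$ for large $k$. Since $\omega_i^k\ge0$, it suffices to show that
$$D_k-D_{k+1}\le\sum_{i\in X^k}\omega_i^k(t_i).$$
We write $y,v,X$ for the objects with index $k$, and $y',v',X'$ for those with index $k+1$.

Suppose that $y\le y'$. Let $r$ and $r'$ both equal $t\vee y'$ on $X'$. Outside $X'$, let $r=v$ and $r'=y'$. For $i\notin X'$, we have $y_i\le v_i\le y_i'=v_i'$. Therefore $r\wedge v'=v$ and $r\vee v'=r'$, and submodularity gives $h(v)-h(v')\le h(r)-h(r')$. That is,
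$$D_k-D_{k+1}\le\big(h(r)-h(y)\big)+\big(h(y')-h(r')\big). \tag{12}$$
Here $r\ge y$ and $r'\ge y'$. Each step between $y$ and $r$, or between $y'$ and $r'$, belongs to a coordinate $i\in X$ and is spanned by $t_i,y_i,y_i'$. By (8), the first bracket is at most the sum of $\alpha_e(y)$ over these spanned steps, and the second is at most the sum of $\beta_e(y')$. This proves the claim.

If $y\ge y'$, use $t\wedge y'$ on $X'$ instead. Then $r\vee v'=v$ and $r\wedge v'=r'$, so (12) holds again. Now $r\le y$ and $r'\le y'$, and (8) bounds the two brackets by the sums of $\beta_e(y)$ and $\alpha_e(y')$. $\square$

### 4.2. Approximate separation

We choose a random zigzag in which each coordinate swings between its two tails, going farther out each time. For a level $j$ of coordinate $i$, define its tail probability and its *depth* by
$$\pi_i(j):=\min\{z_{ij},1-z_{i,j+1}\},\qquad \kappa_i(j):=\min\{k\ge0\mid 2^{-k-1}\le\pi_i(j)\}.$$
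The depth is infinite if $\pi_i(j)=0$. Since $\Pr\{\pi_i(T_i)<a\}\le2a$, every coupling of $z$ satisfies
$$\Pr\{\kappa_i(T_i)\ge k\}\le2^{1-k}\qquad\text{for every integer }k. \tag{13}$$

---
**Algorithm 1** Zigzag separation at $z$

1. Construct the staircase and $\ell$. Set $L=\lceil\log_2d\rceil+2$ and $\delta=1/L$.
2. For each $i$, draw $\rho_i$ uniformly from $\{0,1,2\}$, and draw $V_i\in(0,1)$ with $\Pr\{V_i\le a\}=a^{1+\delta}$. All draws are independent.
3. For $k\ge0$, let $m=m_i(k)$ be the element of $\{k+1,k+2,k+3\}$ congruent to $\rho_i$ modulo $3$. Set $U_i^k=2^{-m}V_i$ if $m$ is even, and $U_i^k=1-2^{-m}V_i$ if $m$ is odd. Set $y^k=q(U^k)$.
4. Define $C_k=h(y^k)+\sum_i\sum_{l=k}^{k+2}\max\{\omega_i^l(j)\mid\kappa_i(j)\le l\}$.
5. For each $i$ and $j$, let $\kappa=\kappa_i(j)$. If $\kappa=\infty$, set $\psi_i(j)=\sum_e\partial_eh(0)$. Otherwise, set $\psi_i(j)=\sum_{k=(\kappa-L)_+}^{\kappa+2}\omega_i^k(j)$, and add $C_{\kappa-L}$ to it if $\kappa>L$.
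6. Return $\underline\ell(t)=\ell(t)-C_0-\sum_i\psi_i(t_i)$.

---

Only the quantities needed in Steps 5 and 6 are computed. Each $\omega_i^k(\cdot)$ takes $\mathcal O(n)$ evaluations of $\phi$, and each $C_k$ takes $\mathcal O(dn)$. The total is $\mathcal O(d^2n^2)$. Apart from the random draws, the remaining work is polynomial for rational $z$.

Move $k$ changes only the coordinates with $m_i(k)=k+1$. Their exponent becomes $k+4$, which has the opposite parity, so they all move in the same direction. Hence $(y^k)$ is a zigzag. The parity of $k$ determines which of $y^k$ and $y^{k+1}$ is the smaller point.

Each coordinate takes part in one of every three consecutive moves. When it takes part in move $k$, the number $U_i$ passes between a value below $2^{-k-1}$ and a value above $1-2^{-k-1}$. The move therefore sweeps all of its levels of depth at most $k$.

**Lemma 3.** *For every outcome of Step 2, $\underline\ell(t)\le\phi(t/n)$ on $\mathcal G$.*

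*Proof.* We must show that $h(t)\le C_0+\sum_i\psi_i(t_i)$. All terms on the right are nonnegative, so the claim holds if some $t_i$ has infinite depth. Otherwise, write $\kappa_i=\kappa_i(t_i)$ and apply Proposition 1 with
$$k_0=(\max_i\kappa_i-L)_+,\qquad k_i=\max\{k_0,\kappa_i\}+2.$$
In (11), the term $h(y^{k_0})$ and the coordinates with $\kappa_i\le k_0$ contribute at most $C_{k_0}$. This constant is either $C_0$ or is included in $\psi_i(t_i)$ for a coordinate of largest depth. For each remaining coordinate, $(\kappa_i-L)_+\le k_0$ and $k_i=\kappa_i+2$. Its contribution is therefore covered by the sum in Step 5. $\square$

We compare both the inequality and the gap $\Gamma(z)$ with the quantity
$$S:=\sum_{k\ge0}2^{-k}H_k,\qquad\text{where } H_k:=\mathbb Eh(y^k).$$

**Lemma 4.** $\mathbb E\big(\ell[z]-\underline\ell[z]\big)\le2305\,S$.

*Proof.* Let $\epsilon_e:=\min\{z_e,1-z_e\}$ and $\theta_e^k:=\min\{1,2^{k+1}\epsilon_e\}^{1+\delta}$. Each parity of $m_i(k)$ has probability at least $1/3$. Hence, for $y\in\{y^k,y^{k+1}\}$, both $\Pr\{e\in y\}$ and $\Pr\{e\notin y\}$ are at least $\theta_e^k/3$.

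For $e=(i,j)$, the variables $\alpha_e(y)$, $\beta_e(y)$, and $c_e^k$ are independent of $(\rho_i,V_i)$. Taking expectations in (9) thus gives
$$\Omega_k:=\sum_e\theta_e^k\,\mathbb Ec_e^k\le3(H_k+H_{k+1}),\qquad \sum_k2^{-k}\Omega_k\le9S. \tag{14}$$

Call a level $j'$ *rare* for $e=(i,j)$ if $z_e\le1/2$ and $j'\ge j$, or if $z_e>1/2$ and $j'<j$. A rare level has $\pi_i(j')\le\epsilon_e$. If some levels span $e$, then one of them is rare. If $y_i^k$ or $y_i^{k+1}$ is rare, then $V_i\le2^{k+4}\epsilon_e$. Since $\delta\le1/3$,
$$\Pr\{y_i^k\text{ or }y_i^{k+1}\text{ is rare for }e\}\le8^{1+\delta}\theta_e^k\le16\,\theta_e^k. \tag{15}$$

Let $T$ be a coupling of $z$, independent of the algorithm. We need to bound $\mathbb EC_0+\sum_i\mathbb E\psi_i(T_i)$.

Consider first the sums in Step 5. The term $c_e^k$ appears in the sum for $T_i$ only if $k-2\le\kappa_i(T_i)\le k+L$ and one of $T_i,y_i^k,y_i^{k+1}$ is rare for $e$. This event is independent of $c_e^k$. We bound its probability in two cases.

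- One of $y_i^k,y_i^{k+1}$ is rare. By (13) and (15), this case has probability at most $2^{3-k}\cdot16\,\theta_e^k$.
- The level $T_i$ is rare. Then $\epsilon_e\ge\pi_i(T_i)\ge2^{-k-L-1}$. The number $s:=\min\{1,2^{k+1}\epsilon_e\}$ therefore satisfies $s^\delta\ge1/2$. This case has probability at most $\min\{2^{3-k},\epsilon_e\}\le2^{3-k}s\le2^{4-k}\theta_e^k$.

The total probability is at most $144\cdot2^{-k}\theta_e^k$. By (14), the sums contribute at most $1296\,S$.

Now consider the constants. If a level of depth at most $l$ is rare for $e$, then $\theta_e^l=1$. Otherwise, $c_e^l$ can enter the maximum in Step 4 only on the event in (15), with $l$ in place of $k$. In either case, it can enter with probability at most $16\,\theta_e^l$. Hence
$$\mathbb EC_k\le H_k+16(\Omega_k+\Omega_{k+1}+\Omega_{k+2}).$$
The constant $C_0$ has weight $1$. By (13), the constant $C_k$ with $k\ge1$ has weight
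$$\sum_i\Pr\{\kappa_i(T_i)=k+L\}\le d\,2^{1-k-L}\le2^{-k}.$$
The constants thus contribute at most $S+16(1+2+4)\cdot9S=1009\,S$. $\square$

**Lemma 5.** *For every $d$ and every value $L\ge3$ of the parameter in Step 1, $S\le7L\,\Gamma(z)$.*

*Proof.* Let $\nu$ be the sum over $k$ of $2^{-k}$ times the law of $U^k$. Its marginals are identical. An exponent $m$ occurs only for $k\in\{m-3,m-2,m-1\}$, each time with probability $1/3$. Its total weight is therefore at most $\frac{14}{3}2^{-m}$.

The variable $2^{-m}V_i$ has density $(1+\delta)2^m(2^ma)^\delta$ on $(0,2^{-m})$. So the marginal density of $\nu$ at $a<1/2$ is at most
$$\frac{14}{3}(1+\delta)\sum_{m\text{ even},\ 2^ma<1}(2^ma)^\delta\le\frac{56}{9}\cdot\frac1{1-4^{-\delta}}\le7L,$$
where we used $1-4^{-\delta}\ge\delta$ for $\delta\le1/2$. The odd exponents give the same bound for $a>1/2$.

Consequently, $\nu/(7L)$ can be completed to a probability measure with uniform marginals by adding mass on the diagonal. The image of this measure under $q$ is a coupling of $z$ with $\mathbb Eh=S/(7L)$. The result follows from (10). $\square$

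Since $2305\cdot7<2^{14}$, Lemmas 3–5 prove the following result.

**Theorem 2.** *Let $\phi$ be supermodular and $z\in\Delta$. Using $\mathcal O(d^2n^2)$ evaluations of $\phi$, Algorithm 1 returns an affine function $\underline\ell[\cdot]$ that always underestimates $\check\phi$ on $\Delta$ and satisfies*
$$\mathbb E\big(\hat\phi(z)-\underline\ell[z]\big)\le2^{14}\big(\lceil\log_2d\rceil+2\big)\big(\hat\phi(z)-\check\phi(z)\big).\qquad\square$$

**Remark 1.** Suppose that $\phi$ is given as a sum of supermodular terms, each with at most $r\ge2$ arguments. Run Algorithm 1 on each term with $L=\lceil\log_2r\rceil+2$, and add the inequalities. The slack $h$, and hence $S$, is additive over the terms. Lemmas 3 and 4 apply to each term, and Lemma 5 applies to the sum. The factor in Theorem 2 then becomes $\mathcal O(\log r)$, regardless of $d$ and the number of terms. $\square$

**Example 2.** Let $n=1$ and let $d\ge4$ be a square. On $\{0,1\}^d$, define $\phi(t)=-\gamma(\sum_it_i)$, where
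$$\gamma(s)=\mathbb 1_{0<s<d}+\min\{s,d-s,\sqrt d\}/\sqrt d .$$
Since $\gamma$ is concave, $\phi$ is supermodular. At the center of the cube, $\hat\phi=0$ and $\Gamma\le2$. Up to complementation, each inequality of [14] bounds $-\phi$ at the center by
$$\gamma(s)+\tfrac{d-s}{2}\big(\gamma(s+1)-\gamma(s)\big)+\tfrac s2\gamma(d-1)$$
for some $s$, with the middle term omitted if $s=d$. If $s<\sqrt d$, this is at least $(d-s)/(2\sqrt d)+s/2$. Otherwise it is at least $s/2$, because concavity makes the sum of the first two terms nonnegative. In both cases it is at least $\sqrt d/2$, so these inequalities lose a factor of at least $\sqrt d/4$. $\square$

### 4.3. Relaxing the composite function

We now combine Theorems 1 and 2.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\phi$ be supermodular and satisfy (1), and let $w\in W$ and $z\in Z(w)$. With $\mathcal O(d^2n^2)$ evaluations of $\phi$, Algorithm 1 produces inequalities*
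$$\underline\ell[\cdot]-\eta\le\varphi\le\ell[\cdot]+\eta$$
*that are always valid for $\mathcal R$. With probability at least $1/2$, they cut off every point $(w,z,\varphi)$ with*
$$|\varphi-\phi(f)|>C\ln d\,\ln n\,\big(g(w)+\Lambda/n\big).$$

*Proof.* Let $E=(1+4\ln n)\bar g(w)$. By Theorem 1, $|\ell[z]-\phi(f)|\le E$ and $\Gamma(z)\le2E$. By Theorem 2 and Markov's inequality, $\ell[z]-\underline\ell[z]\le2^{15}L\,\Gamma(z)$ with probability at least $1/2$. Finally, $\eta\le E$. $\square$

Keeping the best of $k$ independent runs reduces the failure probability to $2^{-k}$. For multilinear outer-functions, the $z$ variables can be eliminated, as they are in [9, 10].

**Corollary 2.** *Let $\phi$ be multilinear and supermodular, and let $w\in W$. Given the values $u_i(w_i,j/n)$, one can construct in randomized polynomial time a convex underestimator and a concave overestimator of $\phi(f)$ over $W$. Each is an affine function of $f$ and the estimators. With probability at least $1/2$, they differ at $w$ by at most $2C\ln d\ln n\,(g(w)+\Lambda/n)$.*

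*Proof.* By (2), $u_i(w_i,\cdot)$ is concave, nondecreasing, and $1$-Lipschitz, with values $0$ at $0$ and $f_i$ at $1$. Its slopes between grid points therefore define a $z\in\Delta$ that satisfies (3) with equality. Apply Theorem 3 at this $z$.

View the univariate terms of $\underline\ell$ as functions of $j/n$, and replace them one at a time by their concave envelopes over $[0,1]$. Since $\phi$ is affine in each argument, the result underestimates $\phi$ on $[0,1]^d$. Each envelope is an affine function plus a nonnegative combination of the truncations $\min\{f_i,j/n\}$. Substituting $u_i(\cdot,j/n)$ for these truncations gives a convex underestimator whose value at $w$ is at least $\underline\ell[z]$. The overestimator is obtained from $\ell$ in the same way, using convex envelopes. $\square$

**Remark 2.** The factor $\ln n$ comes from convexifying the truncations one at a time. Strengthen (3) by requiring that $T_i/n$ be distributed as the rounding of the last coordinate of a single representation of $w_i$. This places $(w_i,z_i)$ in the convex hull of $n$ convex pieces, which can be modeled with $n$ copies of $W_i$ [4]. Every coupling of $z$ then extends to a random point of $W$ with mean $w$, so
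$$\phi^-(w)-\Lambda/(2n)\le\check\phi(z)\le\hat\phi(z)\le\phi^+(w)+\Lambda/(2n).$$
For this larger formulation, Theorem 3 holds without the factor $\ln n$. $\square$

## 5. On the necessity of both logarithms

Example 1 shows that the loss in Theorem 1 occurs. We now construct instances on which the losses in Theorems 1 and 2 occur together.

Let $\tau$ be a large integer, let $b=\tau^2$, and let $I$ and $J$ be disjoint sets of $b^2$ elements each. Consider functions $F(X,Y)$ of $X\subseteq I$ and $Y\subseteq J$. We call $F$ *admissible* if it satisfies three conditions: $F(\emptyset,\emptyset)=0$; $F$ is a submodular function of the set $(I\setminus X)\cup Y$; and adding one element changes $F$ by at most $10\tau$.

**Lemma 6.** *For all sufficiently large $\tau$, there is an admissible $F_0$ with $0\le F_0(X,Y)\le8(|X|+|Y|)$ and the following property. Given fewer than $2^\tau/(2b)$ pairs $(X,Y)$, there are an admissible $F_1$ that agrees with $F_0$ on these pairs, and partitions $I_1,\dots,I_b$ of $I$ and $J_1,\dots,J_b$ of $J$, such that $F_1(I_l,J_l)\ge\frac12b\ln\tau$ for all $l$.*

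*Proof.* See Appendix A.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $d=2\tau^4$ with $\tau$ sufficiently large, and let $n\ge d^2$ be a power of two. Then there are sets $W_i\subseteq\mathbb R^2$, points $w\in W$ and $z\in Z(w)$, and a supermodular $\phi_0$ satisfying (1), for which the following holds. For any set of at most $2^{\tau/2}$ points of $[0,1]^d$, some supermodular $\phi_1$ with the same Lipschitz constants agrees with $\phi_0$ at these points and satisfies*
$$\check\phi_1(z)\le\phi_0(f)-c\ln d\,\ln n\,\big(g(w)+\Lambda/n\big),$$
*where $g$ is the hull gap of $\phi_0$.*

*Proof.* Index the coordinates by $I\cup J$. For $t\in[0,1]^d$ and $a\in(0,1]$, let
$$X_a=\{i\in I\mid1-t_i\ge a\},\qquad Y_a=\{i\in J\mid t_i\ge a\}.$$
For $k\in\{0,1\}$, define
$$\phi_k(t):=-\int_0^1F_k(X_a,Y_a)\,2a\,da .$$
The map $t\mapsto(I\setminus X_a)\cup Y_a$ carries $\vee$ and $\wedge$ to union and intersection. Hence $\phi_k$ is supermodular. It satisfies (1) with $\Lambda_i=20\tau$. Each value $\phi_k(t)$ depends on at most $d+1$ values of $F_k$. Since $(d+1)2^{\tau/2}<2^\tau/(2b)$ for large $\tau$, Lemma 6 provides an $F_1$ for which $\phi_1=\phi_0$ at the given points.

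Let $W_i=W_\circ$ for $i\in J$. For $i\in I$, let $W_i$ be the reflection of $W_\circ$ under $f\mapsto1-f$. The constraints (3) are invariant under this reflection, because $\min\{1-f,a\}=a-f+\min\{f,1-a\}$.

Let $N$ be the largest integer with $4^N\le n/d$, so that $N+1\ge\frac14\log_2n$. Set $\sigma=4^{-N}/b$. Let $A$ equal $B_N$ with probability $1/b$, and zero otherwise. Choose $z$ so that $T_i/n$ is distributed as $A$ for $i\in J$ and as $1-A$ for $i\in I$. Let $w_i=(8\sigma,\mathbb E[T_i/n])$. By (7) and Lemma 1, $w\in W$ and $z\in Z(w)$.

On $W$, the bounds on $F_0$ give
$$0\ge\phi_0(f)\ge-8\sum_{i\in I}(1-f_i)^2-8\sum_{i\in J}f_i^2\ge-8\sum_ix_i .$$
At $w$, therefore, $g(w)\le64d\sigma$ and $\phi_0(f)\ge-64d\sigma$. Moreover, $\sigma\ge2b/n$, so $\Lambda/n=20\tau d/n\le d\sigma$.

Now choose $l\in\{1,\dots,b\}$ uniformly and independently of $B_N$. Let $T_i/n$ equal $B_N$ on $J_l$ and $0$ on the rest of $J$. Let it equal $1-B_N$ on $I_l$ and $1$ on the rest of $I$. This is a coupling of $z$, and $\phi_1(T/n)=-F_1(I_l,J_l)B_N^2$. By (7),
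$$\check\phi_1(z)\le-\tfrac12b\ln\tau\cdot\tfrac12(N+1)b\sigma=-\tfrac18(N+1)\,d\sigma\ln\tau .$$
The result follows because $(N+1)\ln\tau=\Omega(\ln n\ln d)$. $\square$

An algorithm that evaluates $\phi_0$ at no more than $2^{\tau/2}$ points cannot exclude the possibility that the outer-function is $\phi_1$. If its inequalities are always valid for $\mathcal R$, they must retain the point $(w,z,\check\phi_1(z))$. Hence improving the order in Theorem 3 requires $2^{\Omega(d^{1/4})}$ evaluations.

## 6. Conclusions

For Lipschitz outer-functions, the tightest estimators at $n$ equally spaced bounds determine the convex hull over a product domain to within $\mathcal O(\log n)(g+\Lambda/n)$. For supermodular outer-functions, zigzag inequalities supply the side that staircase inequalities leave open, at a further factor $\mathcal O(\log d)$. In the evaluation model, the product of these factors cannot be improved in general within the composite relaxation.

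We have not optimized the constants, which enter only the analysis and not the inequalities. The results assume that the estimators (2) are available, and they do not measure the loss caused by variables shared among inner-functions. The outer-function in Theorem 4 is not multilinear, and we do not know whether the two logarithms also multiply for multilinear outer-functions.

## Appendix A: Proof of Lemma 6

Write $\mu=|X|$, $\nu=|Y|$, and $s=\mu+\nu+b$. Define
$$F_0(X,Y):=15\big(\sqrt{(\mu+b)(\nu+b)}-b\big).$$
Then $0\le F_0\le\frac{15}2(\mu+\nu)$. For partitions of $I$ and $J$ into $b$ blocks of size $b$, let $M=b\tau/6$ and define
$$\xi(k,k'):=\frac{(k-\tau)(k'-\tau)-(\tau-k)_+(\tau-k')_+}{b},\qquad \Sigma(X,Y):=\sum_{l=1}^b\xi\big(|X\cap I_l|,|Y\cap J_l|\big),$$
$$\zeta(s):=\int_s^\infty\Big(\frac1r-\frac1M\Big)_+dr,\qquad F_1:=F_0+\zeta(s)\,\Sigma .$$

The function $\xi$ is symmetric and vanishes on $[0,\tau]^2$. Its slope in $k$ is $(k'-\tau)_+/b$ for $k<\tau$ and $(k'-\tau)/b$ for $k>\tau$. On $[0,b]^2$, it is thus concave in each argument and supermodular, with slopes in $[-1/\tau,1]$. Since $\xi(k,0)\le0$, it follows that
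$$-s\le\Sigma\le\min\{\mu,\nu\}.$$
For $s\ge b$, we have $0\le\zeta\le\ln\tau$ and $-1/s\le\zeta'\le0$. Moreover, $\zeta'$ is continuous, and $0\le\zeta''\le1/s^2$ except at $s=M$.

*Submodularity.* We need the second difference of $F_1$ to be nonpositive when two elements are added on the same side, and nonnegative when one is added to $X$ and the other to $Y$. Let $D_1$ and $D_2$ denote the differences for the two elements. Then
$$D_1D_2(\zeta\Sigma)=\zeta(s+2)\,D_1D_2\Sigma+\big(\zeta(s+2)-\zeta(s+1)\big)(D_1\Sigma+D_2\Sigma)+\big(\zeta(s+2)-2\zeta(s+1)+\zeta(s)\big)\Sigma .$$
The first term has the required sign. All three terms vanish if $s\ge M$.

Suppose that both elements are added to $X$; the case of $Y$ is symmetric. If $s<M$, then $1/\tau\le\sqrt{(\nu+b)/s}$. The last two terms therefore sum to at most
$$\frac{2}{\tau s}+\frac{\nu}{s^2}\le3\sqrt{\nu+b}\;s^{-3/2}.$$
On the other hand, for $s\ge16$,
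$$D_1D_2F_0\le-\tfrac{15}4\sqrt{\nu+b}\,(s+2)^{-3/2}\le-3\sqrt{\nu+b}\;s^{-3/2}.$$
If the elements are added on opposite sides, the last two terms sum to at least $-3/s$, while $D_1D_2F_0\ge15/(4(s+1))\ge3/s$. Thus both $F_0$ and $F_1$ have the required signs.

*First differences.* Adding an element changes $F_0$ by at most $\frac{15}2\sqrt{b+1}$ and changes $\zeta\Sigma$ by at most $1+\ln\tau$. Both $F_0$ and $F_1$ vanish at $(\emptyset,\emptyset)$, so they are admissible for large $\tau$.

*Values on the blocks.* For large $\tau$,
$$F_1(I_l,J_l)\ge\zeta(3b)\,\xi(b,b)\ge\big(\ln(\tau/18)-1\big)\,b\,(1-1/\tau)^2\ge\tfrac12b\ln\tau .$$

*Agreement.* Choose the two partitions uniformly at random, and fix a pair $(X,Y)$. If $s\ge M$, then $F_1=F_0$ at this pair. Otherwise $\mu<M$, and
$$\Pr\{|X\cap I_l|\ge\tau\}\le\binom{\mu}{\tau}b^{-\tau}\le\Big(\frac{3M}{b\tau}\Big)^\tau=2^{-\tau}.$$
The same bound holds for $Y\cap J_l$. If none of these $2b$ events occurs, then $\Sigma(X,Y)=0$. By a union bound over the given pairs, some choice of partitions makes $F_1$ agree with $F_0$ on all of them. $\square$
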